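# Minimal Models of MANCaLog Programs: A One-Lemma Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** MANCaLog is a logic programming language for diffusion in networks with labeled nodes and edges. Its main result, due to Shakarian, Simari, Schroeder, and Callahan, is that an operator $\Gamma$ converges in polynomially many steps and yields the minimal (non-canonical) model of a consistent program. We derive both parts from one elementary lemma. For every program $P$ and every initial interpretation, $|P|(t_{max}+1)n+2$ steps suffice, where $t_{max}$ is the time horizon and $n$ is the largest number of nodes in a weakly connected component. This improves the original bound and, when rules with zero delay are allowed, is optimal up to a constant factor. For every consistent program, the iteration that starts from the non-fluent facts ends at the minimal model. The original statement does not name a starting point. We determine exactly which ones work, and show that the interpretation carrying no information need not be among them.

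## 1 Introduction and Related Work

Whether a rumor, a product, or an infection reaches a person depends on who that person is, on the ties that he or she has, and on what happened to the neighbors earlier. MANCaLog (Shakarian et al. 2013a; 2013b) expresses such dependencies by rules that attach intervals to the labels of a network over time. The outcome of a process is the minimal model of a program. The usefulness of the language therefore rests on the following pair of results (Shakarian et al. 2013a, Theorems 3.1 and 3.2):

- *Convergence.* From any interpretation, $\Gamma$ reaches a fixpoint in $O(|P|\cdot d_*^{in}\cdot t_{max}\cdot|E|)$ steps, where $E$ is the edge set and $d_*^{in}$ is the maximum in-degree.
- *Correctness.* If $P$ is consistent, iterating $\Gamma$ to convergence gives its minimal model.

In this paper we give a short, self-contained proof of both, with the starting point of the second made explicit.

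### 1.1 Proof Design

Two choices shorten the argument.

(i) *Count conditions instead of intervals.* Once the non-fluent labels are settled, a program reads an interpretation only through finitely many yes/no tests, and a test that is passed stays passed. Convergence then follows from the pigeonhole principle. There is no need to follow the values of influence functions or to count neighbors.

(ii) *Discard the previous bound.* The operator $\Gamma$ intersects the current interval with what the program demands. We study the operator $T$ that keeps only the demand. When started from the non-fluent facts, the two operators have the same iterates, so the limit $M$ satisfies $T(M)=M$. For a consistent program, this equation handles rules, constraints, fluent facts, and the clause about untargeted labels all at once.

The starting point matters. Shakarian et al. (2013a) leave it unspecified, while Algorithm 1 of Shakarian et al. (2013b) uses the interpretation $\bot$ that assigns $[0,1]$ everywhere. Correctness can fail from $\bot$ (Example 4.1). We prove it for all consistent programs when the non-fluent facts are loaded first. Our criterion for other starting points covers every remaining case in which it is true.

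### 1.2 Related Work

The closest work is the technical report of Shakarian et al. (2013b), since Shakarian et al. (2013a) state the results without proofs. For convergence, the report bounds by $(d_v^{in}+1)(d_*^{in}+1)$ the number of times a rule can tighten an interval at a node $v$, and totals the possible tightenings. For correctness, it combines a lemma that $\Gamma$ stays below every model with a separate claim that the limit is a model. That lemma needs an extra hypothesis, as Example 4.1 shows. Table 1 compares our proof with this argument as it is laid out in Section 3 of the report; we have not consulted the report's appendix.

| Aspect | Shakarian et al. (2013b) | This paper |
|---|---|---|
| Ingredients | tightening count, bounding lemma, model claim | one lemma, used for both theorems |
| What is counted | interval changes, through in-degrees | tests passed |
| Steps | $O(\lvert P\rvert\, d_*^{in}\, t_{max}\lvert E\rvert)$ | $\lvert P\rvert(t_{max}+1)n+2$, with $n\le\min(\lvert V\rvert,\lvert E\rvert+1)$ |

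*Table 1. The two arguments.*

Later convergence theorems for related annotated logics (Shakarian and Simari 2023, Theorem IV.3; Mukherji et al. 2025, Theorem 4.2) depend on the height of the annotation lattice, which is infinite for real intervals.

Our tools are classical. The operator $T$ is an immediate consequence operator in the sense of van Emden and Kowalski (1976). Versions for annotations and for monotone aggregates appear in Kifer and Subrahmanian (1992) and Pelov et al. (2007). From Apt et al. (1988) we take the view of fixpoints as supported models, and the practice of settling a lower stratum first. Counting ground conditions that become true is the usual termination argument for Datalog (Abiteboul et al. 1995). Our contribution is to arrange MANCaLog so that these ideas apply directly. No result from these works is assumed.

Section 2 recalls the language, and Section 3 contains the proof. Section 4 discusses the starting point and the sharpness of the bound, and Section 5 concludes.

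## 2 The Language: Syntax and Semantics

Fix a finite directed graph $G=(V,E)$ with $V\neq\emptyset$, whose nodes and edges are called *components*. Fix also the time points $0,\dots,t_{max}$ and a finite set of labels, each of which is *fluent* or *non-fluent*. An *interval* is a possibly empty subinterval of $[0,1]$, with open or closed ends. An *atom* is a pair $\langle L,B\rangle$ of a label and an interval. Formulas are Boolean combinations of atoms, and a formula is non-fluent if all its labels are.

**Definition 2.1 (Program).** A *program* $P$ is a finite set of statements of three kinds.

- A *fact* is $(\langle L,B\rangle,c):[t_1,t_2]$, where $c$ is a component and $[t_1,t_2]\subseteq[0,t_{max}]$, with equality if $L$ is non-fluent.
- An *integrity constraint* is $\langle L,B\rangle\hookleftarrow h$, where $L$ is fluent and $h$ is a conjunction of atoms.
- A *rule* is $L\xleftarrow{\Delta t}f,(g_{edge},g_{node},h)_{\mathit{ifl}}$, where $L$ is fluent, $\Delta t\ge0$ is an integer, $f,g_{edge},g_{node}$ are non-fluent formulas, and $h$ is a conjunction of atoms. The *influence function* $\mathit{ifl}$ maps pairs of natural numbers to intervals, is computable in constant time, and satisfies $\mathit{ifl}(q',e)\subseteq\mathit{ifl}(q,e)$ for $q'\ge q$.

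We call $h$ the *condition* of the constraint or rule.

**Definition 2.2 (Interpretation).** A *cell* is a triple $x=(t,c,L)$ of a time, a component, and a label. It is fluent if $L$ is. An *interpretation* $I$ assigns an interval $I(x)$ to each cell. We put
$$I(t)(c)\models\langle L,B\rangle\quad\text{iff}\quad B\neq\emptyset\text{ and }I(t,c,L)\subseteq B,$$
and read the connectives classically. We write $I\sqsubseteq J$ if $J(x)\subseteq I(x)$ for all cells $x$.

The least interpretation $\bot$ has value $[0,1]$ everywhere. We write $\mathsf{Tr}$ for an atom with interval $[0,1]$, which is always satisfied. Next, we collect what the three kinds of statements require of a cell.

**Definition 2.3 (Demands).** The set $D_I(x)$ of *demands* on $x=(t,c,L)$ in $I$ consists of the following intervals.

- $B$, for each fact $(\langle L,B\rangle,c):[t_1,t_2]$ in $P$ with $t_1\le t\le t_2$.
- $B$, for each constraint $\langle L,B\rangle\hookleftarrow h$ in $P$ with $I(t)(c)\models h$.
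- $\mathit{ifl}(|\mathit{Qual}|,|\mathit{Elig}|)$, for each rule in $P$ with head $L$ such that $c\in V$, $s=t-\Delta t\ge0$, and $I(s)(c)\models f$. The eligible and qualifying neighbors are
$$\begin{aligned}
\mathit{Elig}&=\{u : (u,c)\in E,\ I(s)(u)\models g_{node},\ I(s)((u,c))\models g_{edge}\},\\
\mathit{Qual}&=\{u\in\mathit{Elig} : I(s)(u)\models h\}.
\end{aligned}$$

**Definition 2.4 (Model).** A *model* of $P$ is an interpretation $M$ with nonempty values such that, for every cell $x$:

- **(M1)** $M(x)\subseteq B$ for all $B\in D_M(x)$;
- **(M2)** if $x$ is non-fluent, then $M(x)=B$ for all $B\in D_M(x)$;
- **(M3)** if there is no demand on $x$ in $M$, then $M(x)=[0,1]$.

A program is *consistent* if it has a model. A model $M$ is *minimal* if $M\sqsubseteq M'$ for every model $M'$.

This is the semantics of Shakarian et al. (2013a), written cell by cell. Condition (M1) is satisfaction of the statements, and (M2) is strict satisfaction of non-fluent facts. Condition (M3) is their clause on target time sets, since $t\in\mathit{TTS}(I,c,L,P)$ exactly when there is a demand on $(t,c,L)$ in $I$.

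We have made three conventions explicit: a rule acts only on its head, it does not read negative times, and models contain no empty ("invalid") interval. Two informal examples in that paper, one with a negated $h$ and one with a non-fluent constraint head, fall outside its definitions; we follow the definitions. Like the original theorems, ours do not concern *canonical* models.

## 3 Fixpoint Computation, Consistency, and Entailment

We first define the operators, and then prove the lemma from which both theorems follow.

**Definition 3.1 (Operators).** With the intersection of no intervals taken to be $[0,1]$, let
$$T(I)(x)=\bigcap_{B\in D_I(x)}B,\qquad \Gamma(I)(x)=I(x)\cap T(I)(x).$$

In the original notation, $T(I)(x)$ is $\mathit{FBnd}\cap\mathit{IBnd}\cap\mathit{RBnd}$, so $\Gamma$ is the original operator.

Let $\bot_P$ be $\bot$ with the non-fluent facts loaded. That is, a fluent cell has value $[0,1]$, and a non-fluent cell has the intersection of the intervals that facts demand of it. Only facts make demands on non-fluent cells, so
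$$T(I)(x)=\bot_P(x)\qquad\text{for all } I \text{ and all non-fluent } x.\tag{1}$$

**Definition 3.2 (Blocks and Tests).** A *block* is either a single edge or the node set of a maximal weakly connected subgraph of $G$. The cells of a block $K$ are those whose component lies in $K$. A *test* of $K$ is a triple $(h,t,c)$, where $h$ is the condition of a rule or constraint of $P$, $t$ is a time, and $c\in K$. We write $S_K(I)$ for the set of tests of $K$ that $I$ *passes*, meaning that $I(t)(c)\models h$.

The blocks partition the components. They serve only to keep unrelated parts of the graph out of the count. If $n$ is the largest size of a block, then $n\le\min(|V|,|E|+1)$, and each block has at most
$$N=|P|\,(t_{max}+1)\,n$$
tests. Shrinking intervals preserves the truth of a conjunction of atoms, so
$$I\sqsubseteq J\quad\text{implies}\quad S_K(I)\subseteq S_K(J).\tag{2}$$

**Lemma 3.1.** *If $I$ and $J$ agree on all non-fluent cells and $S_K(I)\subseteq S_K(J)$, then $T(J)(x)\subseteq T(I)(x)$ for every cell $x$ of the block $K$.*

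*Proof.* It suffices to show that each demand on $x$ in $I$ contains a demand on $x$ in $J$. A fact makes the same demand in both. So does a constraint that applies in $I$, because $J$ also passes its test. A rule that applies in $I$ also applies in $J$, with the same set $\mathit{Elig}$, because $f,g_{edge},g_{node}$ are non-fluent. Since $\mathit{Elig}\subseteq K$, every neighbor that qualifies in $I$ qualifies in $J$. By the axiom on $\mathit{ifl}$, the rule's demand in $J$ is contained in its demand in $I$. ∎

**Theorem 3.1 (Convergence).** *For every program $P$ and interpretation $I$, we have $\Gamma^k(I)=\Gamma^{k+1}(I)$ for $k=|P|(t_{max}+1)n+2$.*

*Proof.* The iterates $I_i=\Gamma^i(I)$ increase under $\sqsubseteq$. By (1), all those with $i\ge1$ have the value $I(x)\cap\bot_P(x)$ at each non-fluent cell $x$. Fix a block $K$. By (2),
$$S_K(I_1)\subseteq S_K(I_2)\subseteq\dots\subseteq S_K(I_{N+2}),$$
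so $S_K(I_i)=S_K(I_{i+1})$ for some $1\le i\le N+1$. Lemma 3.1, applied in both directions, shows that $T(I_{i+1})$ and $T(I_i)$ agree on the cells of $K$. For each such cell,
$$I_{i+2}(x)=I_{i+1}(x)\cap T(I_i)(x)=I_{i+1}(x).$$
Hence $S_K(I_{i+1})=S_K(I_{i+2})$, and the same step repeats. On every block, the iterates are therefore constant from index $N+2$ on. ∎

If $|P|,t_{max},|E|\ge1$, then $k\le 6|P|\,t_{max}|E|$, which is the original bound without the factor $d_*^{in}$. When a parameter is zero, the original bound has to be read with $1$ in its place, and the inequality holds under the same reading. We write $\Gamma^*(I)$ for $\Gamma^k(I)$.

**Theorem 3.2 (Minimal Model).** *Let $P$ be consistent.*

*(a) $M_P=\Gamma^*(\bot_P)$ is the minimal model of $P$.*

*(b) For any interpretation $I$, we have $\Gamma^*(I)=M_P$ if and only if $\Gamma(I)\sqsubseteq M_P$.*

*Proof.* (a) Let $\mathcal J$ be the set of interpretations that agree with $\bot_P$ on non-fluent cells. Its least element is $\bot_P$. By (1), (2), and Lemma 3.1, $T$ is a monotone map from $\mathcal J$ to itself.

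Let $M$ be any model. Then $M\in\mathcal J$ by (M2) and (M3), and $T(M)\sqsubseteq M$ by (M1). By induction, the iterates $J_i=T^i(\bot_P)$ satisfy
$$J_i\sqsubseteq J_{i+1}\qquad\text{and}\qquad J_i\sqsubseteq M.$$
The first relation gives $\Gamma(J_i)=J_{i+1}$, so these are also the iterates of $\Gamma$. Theorem 3.1 now yields
$$T(M_P)=M_P\sqsubseteq M.$$
The equality gives (M1) and (M3) for $M_P$, and the inequality shows that its values are nonempty. It inherits (M2) from $M$, since the two have the same values and demands on non-fluent cells. Thus $M_P$ is a model, and it lies below every model.

(b) Necessity follows from $\Gamma(I)\sqsubseteq\Gamma^*(I)$. Conversely, suppose that $\Gamma(I)\sqsubseteq M_P$. By (1), we have $\bot_P\sqsubseteq\Gamma(I)\sqsubseteq M_P$, so $\Gamma(I)\in\mathcal J$. Like $T$, the operator $\Gamma$ is a monotone map from $\mathcal J$ to itself. Applying it $k$ times gives $M_P\sqsubseteq\Gamma^*(I)\sqsubseteq M_P$. ∎

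This completes the proof of the main result. Its algorithmic consequences are immediate. Say that $P$ *entails* the fact $(a,c):[t_1,t_2]$ if $M(t)(c)\models a$ for every model $M$ and every $t\in[t_1,t_2]$.

**Corollary 3.1.** *Consistency, entailment, and the minimal model of a consistent program can be computed in time polynomial in $t_{max}$ and the sizes of $P$, $G$, and the label set, counting comparisons of endpoints at unit cost.*

*Proof.* Listing all demands takes polynomial time, and hence so does computing $\Gamma^*(\bot_P)$ and checking Definition 2.4. By Theorem 3.2, the check succeeds exactly when $P$ is consistent. In that case a fact is entailed exactly when $M_P$ satisfies it, because $M_P$ lies below all models. Otherwise, every fact is entailed. ∎

## 4 Starting Points and Sharpness: Discussion and Examples

We first show that $\bot_P$ cannot always be replaced by $\bot$, even in programs without negation.

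**Example 4.1.** Let $G$ have two nodes $u,v$ and the single edge $(u,v)$, and let $t_{max}=1$. Take a non-fluent label $A$ and a fluent label $L$. Following the negative tipping function of Shakarian et al. (2013b), put $\mathit{ifl}(q,e)=[0,0.2]$ if $q\ge e$, and $[0,1]$ otherwise. The program is
$$(\langle A,[1,1]\rangle,u):[0,1],\qquad L\xleftarrow{1}\mathsf{Tr},(\mathsf{Tr},\langle A,[1,1]\rangle,\langle L,[1,1]\rangle)_{\mathit{ifl}}.$$
Let $M$ agree with $\bot_P$ except that $M(1,u,L)=[0,0.2]$. In $M$, the rule demands $\mathit{ifl}(0,0)=[0,0.2]$ at $u$ and $\mathit{ifl}(0,1)=[0,1]$ at $v$. So $M$ is a model, with $M(1,v,L)=[0,1]$.

In $\bot$, however, $u$ is not yet eligible, and so $\Gamma(\bot)(1,v,L)=\mathit{ifl}(0,0)=[0,0.2]$. Since $\Gamma$ never widens an interval, $\Gamma^*(\bot)$ is not the minimal model. ∎

Lemma 3.1 of Shakarian et al. (2013a) asserts that $\Gamma(I)\sqsubseteq M$ whenever $M$ is a model and $I\sqsubseteq M$. The example refutes this for $I=\bot$. By our Lemma 3.1, it does hold when $I$ and $M$ agree on non-fluent cells. Starting from $\bot$ is also safe when rules have no effect until some neighbor qualifies.

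**Corollary 4.1.** *Let $P$ be consistent. Suppose that in every rule, $\mathit{ifl}(0,e)=[0,1]$ for all $e$, and $h$ contains an atom whose interval is not $[0,1]$. Then $\Gamma^*(\bot)$ is the minimal model of $P$.*

*Proof.* In $\bot$ no neighbor qualifies, so rules demand only $[0,1]$. Every demand made by a fact or constraint in $\bot$ is also made in $M_P$, by (2). Thus $\Gamma(\bot)\sqsubseteq M_P$ by (M1), and Theorem 3.2(b) applies. ∎

Our second example uses rules with zero delay to show that Theorem 3.1 is optimal up to a constant factor.

**Example 4.2.** Let $G$ be the directed cycle $v_1\to\dots\to v_n\to v_1$, with $n\ge2$. Take a non-fluent label $A$ and fluent labels $L_1,\dots,L_m$, with $m\ge1$. Write $a=\langle A,[1,1]\rangle$ and $a_j=\langle L_j,[1,1]\rangle$. Put $\mathit{ifl}(q,e)=[1,1]$ if $q\ge1$, and $[0,1]$ otherwise. The program has the facts $(a,v_1):[0,t_{max}]$ and $(a_1,v_1):[0,0]$, and the rules
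$$\begin{aligned}
L_j&\xleftarrow{0}\neg a,(\mathsf{Tr},\mathsf{Tr},a_j)_{\mathit{ifl}}&&(1\le j\le m),\\
L_{j+1}&\xleftarrow{0}a,(\mathsf{Tr},\mathsf{Tr},a_j)_{\mathit{ifl}}&&(1\le j<m),\\
L_1&\xleftarrow{1}a,(\mathsf{Tr},\mathsf{Tr},a_m)_{\mathit{ifl}}.
\end{aligned}$$
Order the cells $(t,v_i,L_j)$ lexicographically by $(t,j,i)$, and iterate from $\bot_P$. A fact demands $[1,1]$ of the first cell. Each later cell receives that demand exactly when its predecessor has value $[1,1]$, and all other demands on fluent cells are $[0,1]$. Each step therefore changes exactly one cell, until a model is reached after $m(t_{max}+1)n$ steps. Since $|P|=2m+2$, this number is at least $N/4$. ∎

## 5 Conclusions and Future Work

We have obtained the convergence and correctness theorems for MANCaLog from one lemma: with the non-fluent labels fixed, passing more tests can only narrow what a program demands. The argument gives a smaller bound on the number of steps for all programs. For consistent programs, it also shows that loading the non-fluent facts first always leads to the minimal model.

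A natural next question is whether canonical models, in which an untargeted cell keeps its value from the previous time point, admit an equally short treatment.
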